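# THE NUMBER OF ACTIVITIES NEEDED TO SOLVE THE NONLINEAR COMPLEMENTARITY PROBLEM ON $S^n\times R^m_+$ UNDER INCREASING RETURNS

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the nonlinear complementarity problem on $S^n\times R^m_+$ for economies with one output, $n$ factors, an arbitrary continuous excess demand function, and $m$ activities with fixed factor proportions and nondecreasing returns to scale. Under constant returns some solution uses at most $n$ activities. We prove that this bound survives increasing returns if and only if $n\le2$. For $n\ge3$ and any $m\ge 2$, the solution can be unique and use all $m$ activities. For fixed $n\ge3$, with no bound on $m$ or on the size of demand, the worst-case number of activities needed for accuracy $\epsilon$ is of exact order $\epsilon^{-(n-1)/2}$.

## 1. Introduction

The equilibria of an economy with $n+1$ goods and $m$ activities solve a nonlinear complementarity problem on the product of the price simplex $S^n$ and the space $R^m_+$ of activity levels. For linear activities, Dirven and Talman (1987) triangulate the price simplex only. Hofkes (1988) pointed out that their subdivision is inadequate under increasing returns. She gave a variable dimension algorithm on a triangulation of the whole product, with simplices of dimension up to $n+m$.

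When $m$ is much larger than $n$, one would like to confine the search to low-dimensional faces of $R^m_+$. This requires a solution in which few activities are used. Under constant returns, Carathéodory's theorem provides one. Increasing returns reward the concentration of production, so it is natural to expect the same of them.

Earlier work does not seem to settle the matter. Bonnisseau and Cornet (1988) prove the existence of equilibria under pricing rules which include average cost pricing, and Kamiya (1991) computes equilibria with increasing returns. Garg and Kannan (2015) give a polynomial algorithm for a fixed number of goods, with piecewise linear concave utilities and convex polyhedral production. Papadimitriou and Wilkens (2011) prove intractability results for nonconvex production. The Shapley–Folkman theorem (see Starr (1969)) bounds the number of agents whose plans have to be convexified, but not the number of firms that operate. We know of no previous nontrivial bound on the latter number for the present problem.

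We consider one output, made from $n$ factors by activities with fixed factor proportions and nondecreasing productivity. As in Hofkes (1988), excess demand is only required to be continuous and to satisfy Walras' law. We obtain three results.

- For $n\le2$ there is always a solution using at most $n$ activities (theorem 3.2).
- Let $n\ge3$ and $m\ge2$. Take any technology in which productivities are strictly increasing and unbounded, and in which each activity is, at some prices, the only one profitable at small scale. Then there is an excess demand function for which the solution is unique and uses all $m$ activities (theorem 4.4). On a fine grid, Hofkes's algorithm can then stop only in a simplex of the full dimension $n+m$ (corollary 4.5).
- For fixed $n\ge3$, the worst-case number of activities needed for accuracy $\epsilon$, over economies of all sizes, is of order $\epsilon^{-(n-1)/2}$ (theorem 5.2).

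The threshold is topological. For $n\ge3$, a map from an $(n-1)$-sphere into $R^n$ minus finitely many points is determined up to homotopy by its winding numbers. In the plane this is false. Removing zeros by a degree argument is a classical idea of Hopf, applied to excess demand functions by Mas-Colell (1977). The exceptional role of dimension two has a counterpart in Nielsen fixed point theory, see Jiang (1984). The upper bound in the third result rests on the polytope approximation of Dudley (1974) and Bronshtein and Ivanov (1975).

Section 2 describes the model. Section 3 treats two factors and section 4 three or more. Section 5 deals with approximate solutions.

## 2. The problem

Good $0$ is the output and goods $1,\dots,n$ are the factors. For $p\in S^n$ we write $\bar p=(p_1,\dots,p_n)$. The vector of ones in $R^n$ is $e$, and $|\cdot|$ is the Euclidean norm.

**Definition 2.1**

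An *economy* consists of an excess demand function and $m$ activities $(b_j,g_j)$. The *excess demand function* $d:S^n\to R^{n+1}$ is continuous and satisfies $p\cdot d(p)=0$. Each $b_j\in R^n_{++}$ satisfies $e\cdot b_j=1$, and each $g_j:R_+\to R_{++}$ is continuous and nondecreasing. We put $c_j=g_j(0)$.

By Debreu (1974), such a function $d$ is generated by utility maximizing consumers on any given compact set of strictly positive prices.

At level $y_j$, activity $j$ turns the factor bundle $y_jb_j$ into $y_jg_j(y_j)$ units of output. Net excess demands and unit profits are
$$
\begin{aligned}
z_0(p,y)&=d_0(p)-\textstyle\sum_j y_jg_j(y_j),\\
z_i(p,y)&=d_i(p)+\textstyle\sum_j y_jb_{ij}, && i=1,\dots,n,\\
x_j(p,y)&=p_0g_j(y_j)-\bar p\cdot b_j, && j=1,\dots,m.
\end{aligned}
$$
The function $v=(z,x)$ satisfies Walras' law $p\cdot z+y\cdot x=0$. A *solution* is a point $(p,y)\in S^n\times R^m_+$ with $v(p,y)\le0$. It *uses* the activities with $y_j>0$. These break even, and no other activity is profitable at level zero.

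If $p_0>0$, we write $w=\bar p/p_0$ for the real factor prices and $s(w)=-(d_1(p),\dots,d_n(p))$ for the factor supply. A point with strictly positive prices is a solution exactly when
$$
s(w)=\sum_j y_jb_j,\qquad w\cdot b_j\ge g_j(y_j)\ \text{ for all } j,\text{ with equality if } y_j>0. \tag{2.1}
$$
If $d_i(p)>0$ whenever $p_i=0$, all solutions have strictly positive prices. Indeed, a free factor would be in excess demand, while $p_0=0$ gives $y=0$ and hence $z_0>0$.

**Lemma 2.2**

For every set $I$ of activities there is a point $(p,y)$ with $z(p,y)\le0$, $x_j(p,y)\le0$ for $j\in I$, and $y_j=0$ for $j\notin I$. This point is a solution if the inequalities with $j\in I$ suffice to define
$$Q_\infty=\{w\in R^n_+\mid w\cdot b_j\ge c_j,\ j=1,\dots,m\}.$$

**Proof**

Choose $C>0$ with $-\sum_{i\ge1}d_i<C$ on $S^n$. By Brouwer's theorem there is a point $(p,y)\in S^n\times[0,C]^I$ which maximizes $p'\cdot z(p,y)+y'\cdot x(p,y)$ over all $(p',y')$ in this set. Then $y\cdot x\ge0$, so $\max_i z_i=p\cdot z\le0$. Adding the factor inequalities gives $\sum_jy_j<C$. Hence no upper bound is binding, and $x_j\le0$ for $j\in I$.

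For the last claim, if $p_0=0$ all profits are negative. Otherwise $w\cdot b_j\ge g_j(y_j)\ge c_j$ for $j\in I$, so $w\in Q_\infty$ and $x_j\le0$ for $j\notin I$ as well. □

For $n=1$ a single inequality defines $Q_\infty$, so one activity is enough.

Under constant returns $n$ activities are enough for every $n$. By Carathéodory's theorem, the bundle $\sum_jy_jb_j$ of a solution is a nonnegative combination of at most $n$ of the $b_j$ in use. Passing to this combination does not change the output $w\cdot\sum_jy_jb_j$. Under increasing returns this argument fails, because a change in levels destroys the zero profit conditions.

## 3. Two factors

The case $n=2$ rests on the following lemma. In the application, $Y_j(w)$ is the level at which activity $j$ breaks even.

**Lemma 3.1**

Let $m\ge2$, and let $b_1,\dots,b_m\in R^2_{++}$ have coordinate sum one and polar angles $\theta_1<\dots<\theta_m$. Let $Q$ be a compact convex polygon whose edges are, in cyclic order, $F_1,\dots,F_m,J_2,J_0,J_1$. Let $s:Q\to R^2$ and $Y_j:Q\to R_+$ be continuous, with

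(i) $Y_j=0$ on $F_j$ for every $j$;

(ii) $s_1<0$ on $J_1$ and $s_2<0$ on $J_2$;

(iii) $\max(s_1,s_2)>0$ and $s_1+s_2<\min_jY_j$ on $J_0$.

Then $s(w)=\sum_{j\in B}Y_j(w)b_j$ for some $w\in Q$ and some set $B$ of at most two indices.

**Proof**

Suppose not. We will derive a property of pairs $i<l$ which holds for some pair and always passes to a wider pair.

*Step 1. Preparation.* By the supposition and (i):

(a) $s\ne\sum_{j\in B}Y_jb_j$ throughout $Q$ whenever $|B|\le2$.

(b) On $F_h$, the vector $s$ lies neither in $[0,Y_h]b_h$ nor in $Y_ib_i+[0,Y_h]b_h$ for any $i\ne h$.

(c) At the vertex $F_h\cap F_{h+1}$, the vector $s$ is not in $[0,Y_h]b_h+[0,Y_{h+1}]b_{h+1}$.

From now on we use only (a), (b), (c), (ii) and (iii). By compactness these survive small uniform perturbations. We may therefore assume that $s$ and the $Y_j$ are polynomial and that all $Y_j>0$ on $Q$.

Since $s$ has no zero, it has a continuous polar angle $\phi:Q\to R$. By (iii) we can choose it with $-\pi/2<\phi<\pi$ on $J_0$. By (ii) we then have $\phi>\pi/2$ on $J_1$ and $\phi<0$ on $J_2$.

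A semialgebraic set has finitely many connected components, all semialgebraic (Bochnak, Coste and Roy (1998), section 2.4). The sets $\{\phi\le\theta_h\}$ and $\{\phi\ge\theta_h\}$ are unions of components of $\{s\in R_+b_h\}$ and of its complement. Hence they, and all sets built below, are semialgebraic. Topological notions are relative to $Q$.

*Step 2. Cells and rims.* Let $i<l$. Where $\theta_i\le\phi\le\theta_l$, write $s=\lambda_ib_i+\lambda_lb_l$ with $\lambda_i,\lambda_l\ge0$. Let $P(i,l)$ be the set of such points with $\lambda_i\le Y_i$ and $\lambda_l\le Y_l$. Its two *rims* are the subset $E_{il}$ where $\lambda_i=Y_i$ and the subset $E_{li}$ where $\lambda_l=Y_l$. By (a) these are disjoint, and $\theta_i<\phi<\theta_l$ on both. By (b),
$$E_{il}\cap F_l=\emptyset,\qquad E_{li}\cap F_i=\emptyset. \tag{3.1}$$

Put $P_h=P(h,h+1)$ for $0<h<m$. Put $P_0=\{\phi\le\theta_1\}$, with the single rim $\{\phi=\theta_1,\ s_1+s_2\ge Y_1\}$. Put $P_m=\{\phi\ge\theta_m\}$, with the single rim $\{\phi=\theta_m,\ s_1+s_2\ge Y_m\}$. Finally let
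$$W_h=\{\phi=\theta_h,\ s_1+s_2\le Y_h\}.$$
By (a), $s_1+s_2\ne Y_h$ wherever $\phi=\theta_h$. By (b), $W_h\cap F_h=\emptyset$.

For $1\le i<l\le m$ define the compact set
$$M(i,l)=P_0\cup\dots\cup P_{i-1}\cup P(i,l)\cup P_l\cup\dots\cup P_m,$$
and call the sets on the right its *cells*. Their rims are compact and pairwise disjoint, and each rim meets only its own cell.

The frontier of $M(i,l)$ lies in the union of the rims. To see this, take a point of $M(i,l)$ on no rim. Either it satisfies the inequalities of a cell strictly, or it lies in $W_h$ for some $h\le i$ or $h\ge l$. In the second case $s$ is a multiple of $b_h$ with coefficient less than $Y_h$. As all $Y_j$ are positive, every nearby point lies in one of the two cells adjoining the angle $\theta_h$.

*Step 3. Gaps.* By (ii) and (iii), the arc $J=J_1\cup J_0\cup J_2$ lies in $M(i,l)$. Let $K(i,l)$ be the component of $M(i,l)$ containing $J$. A component $D$ of $Q\setminus K(i,l)$ is called a *gap* of $K(i,l)$.

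A convex polygon is unicoherent: two closed connected sets which cover it have a connected intersection (Kuratowski (1968), §57). Both $\bar D$ and $Q\setminus D$ are closed and connected, the latter because the closure of every gap meets $K(i,l)$. So the frontier $\partial D$ is connected and nonempty. It lies in $K(i,l)$ and in the frontier of $M(i,l)$, and hence in a single rim.

Call the pair $(i,l)$ *blocked* if some gap of $K(i,l)$ meets both $F_i$ and $F_l$ and has its frontier in a rim of $P(i,l)$.

*Step 4. Some pair is blocked.* The set $K=K(h,h+1)$ does not depend on $h$. Let $X_j$ be the union of $K\cap P_j$ and the gaps whose frontier lies in $P_j$. The sets $X_0,\dots,X_m$ are closed and cover $Q$, and each gap belongs to just one of them. For $j<h\le j'$ we therefore have
$$X_j\cap X_{j'}\subset P_j\cap P_{j'}\subset W_h.$$
The edge $F_h$ is connected and misses $W_h$. So it lies in one of the sets $X_0\cup\dots\cup X_{h-1}$ and $X_h\cup\dots\cup X_m$, and misses the other. Call it *low* or *high* accordingly.

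The edge $F_1$ is high, since it meets $J_1\subset X_m$. The edge $F_m$ is low, since it meets $J_2\subset X_0$. Choose $h$ with $F_h$ high and $F_{h+1}$ low. Their common vertex lies in $X_h$, and by (c) it is not in $P_h$. It thus lies in a gap with frontier in $P_h$, and $(h,h+1)$ is blocked.

*Step 5. A blocked pair can be widened.* Let $(i,l)$ be blocked by the gap $D$, and suppose first that $\partial D\subset E_{il}$. By (3.1), $F_l\subset D$. Since $D$ misses $J$, it follows that $l<m$ and that $D$ meets $F_{l+1}$. Write $K=K(i,l)$ and $K'=K(i,l+1)$.

We have $b_l=\alpha b_i+\beta b_{l+1}$ with $\alpha,\beta>0$. On $E_{il}$,
$$s=(Y_i+\alpha\lambda_l)b_i+\beta\lambda_lb_{l+1},\qquad\lambda_l>0.$$
Hence $E_{il}$ misses $M(i,l+1)$. The connected set $K'$ thus misses $\partial D$, and it contains $J$, so it misses $\bar D$. Therefore $\bar D$ lies in a gap $D'$ of $K'$. This gap meets $F_i$ and $F_{l+1}$.

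Suppose that $\partial D'$ lies in a rim of a cell other than $P(i,l+1)$. That cell is also a cell of $M(i,l)$, so the rim misses $P(i,l)$, $P(l,l+1)$ and $P(i,l+1)$. Consequently $M(i,l)$ and $M(i,l+1)$ agree near $\partial D'$. Now $\partial D'\subset K'$, and $M(i,l+1)$ has finitely many components. So $\partial D'$ has an open neighbourhood $N$ with $K\cap N\subset K'$. It follows that
$$K\cap D'=(K\cap\overline{D'})\setminus N.$$
This set is open and closed in $K$. It contains $\partial D$ and misses $J$, which contradicts the connectedness of $K$. Hence $(i,l+1)$ is blocked.

If instead $\partial D\subset E_{li}$, the symmetric argument shows that $i>1$ and that $(i-1,l)$ is blocked. So no blocked pair has maximal $l-i$, which contradicts step 4. □

**Theorem 3.2**

Every economy with $n\le2$ factors has a solution which uses at most $n$ activities.

**Proof**

Only $n=2$ remains. As in lemma 2.2, we may delete activities one at a time as long as $Q_\infty$ is unchanged. If at most two are left, that lemma finishes the proof. Otherwise number the remaining $m$ activities by the polar angle of $b_j$. They define consecutive edges $F_1,\dots,F_m$ of $Q_\infty$, running from the axis $w_1=0$ to the axis $w_2=0$.

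For $0<\kappa\le1$, replace $g_j(y_j)$ by $g_j(y_j)+\kappa y_j$. At strictly positive prices, replace $d_i(p)$ by $d_i(p)+\kappa(1/(3p_i)-1)$. Walras' law is preserved. Let $s$ be the perturbed factor supply, which is bounded above uniformly in $\kappa$.

For $w\in Q_\infty$ let $Y_j(w)$ be the root of $g_j(y_j)+\kappa y_j=w\cdot b_j$. It is continuous, vanishes on $F_j$, and tends to infinity with $w_1+w_2$. Moreover,
$$p_1s_1+p_2s_2=p_0d_0(p)+\kappa/3-\kappa p_0,$$
which is positive for small $p_0$. So condition (iii) holds where $w_1+w_2=r$, for $r$ large. Condition (ii) holds where $w_1=\delta$, respectively $w_2=\delta$, for $\delta$ small. Hence lemma 3.1 applies to
$$Q=\{w\in Q_\infty\mid w_1\ge\delta,\ w_2\ge\delta,\ w_1+w_2\le r\}.$$

Take $w$ and $B$ from the lemma, and set $y_j=Y_j(w)$ for $j\in B$ and $y_j=0$ otherwise. Then (2.1) holds for the perturbed data, and $y$ is bounded uniformly in $\kappa$. For the original data this gives $x\le0$ and $z_i\le\kappa(1+|y|^2)$ for all $i$. A limit point as $\kappa\to0$ is a solution using at most two activities. □

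For two factors it is therefore enough to search the $O(m^2)$ faces of the form $S^2\times R^2_+$.

Two activities can be necessary. Take $d(p)=|p|^2(1,1,1)-p$, $b_1=(\frac34,\frac14)$, $b_2=(\frac14,\frac34)$ and $g_1=g_2=2$. Without production, markets clear only at $w=(1,1)$, where both activities are profitable. If only the first is used, market clearing gives $w_1>w_2$, and then the second is profitable. The remaining case is symmetric.

## 4. Three or more factors

We give one construction which serves for both exact and approximate solutions. Let $m\ge2$, and let vectors $b_j$ and numbers $c_j$ be given as in definition 2.1.

**Separation Assumption**

There are $\eta>0$ and $w^1,\dots,w^m\in R^n_{++}$ with $w^j\cdot b_j<c_j-\eta$ and $w^j\cdot b_l>c_l+\eta$ for all $l\ne j$.

In words, each activity is at some prices the only one which is profitable at level zero. The assumption implies that the $b_j$ are distinct. Conversely, it holds for any distinct $b_j$ if $c_j=3-|b_j|^2$. Indeed, the points $w^j=(3+|b_j|^2-\sigma)e-2b_j$ satisfy
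$$w^j\cdot b_l-c_l=|b_j-b_l|^2-\sigma, \tag{4.1}$$
and we can take $\sigma>0$ small.

Call activity $j$ *deep* at $w$ if $w\cdot b_j\ge c_j+\eta$. Fix $\mu>0$ and continuous functions $Y_j:R^n_{++}\to R_+$ with $Y_j(w)\ge\mu$ whenever $j$ is deep at $w$.

**Definition 4.1**

Let $G=\{w\in R^n_{++}\mid w\cdot b_j\ge c_j-\eta\text{ for all }j\}$. A pair $(w,y)$ is *admissible* if $w\in G$, $0\le y_j\le Y_j(w)$ for all $j$, and $y_j\in\{0,Y_j(w)\}$ for all $j$ deep at $w$. A vector is *safe* at $w$ if it is not of the form $\sum_jy_jb_j$ with $(w,y)$ admissible.

Choose a unit vector $u\perp e$ for which the numbers $t_j=u\cdot b_j$ are distinct, and renumber so that $t_1<\dots<t_m$. Let $\gamma=\min_j(t_{j+1}-t_j)$. Choose $\rho>0$ smaller than $\gamma\mu/2$ and than every coordinate of $b_1$, and put $U=\{\xi\in R^n\mid e\cdot\xi=0,\ |\xi|<\rho\}$.

Switching on the activities in order traces out the curve
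$$
\Gamma_w(\tau)=\begin{cases}
\tau b_1, & \tau\le0,\\
\sum_{l<k}Y_l(w)b_l+(\tau-k+1)Y_k(w)b_k, & k-1\le\tau\le k,\ \ k=1,\dots,m,\\
\sum_lY_l(w)b_l+(\tau-m)b_m, & \tau\ge m.
\end{cases}
$$
On $R\times U$ define $\Phi_w(\tau,\xi)=\Gamma_w(\tau)+\xi$.

**Lemma 4.2**

Let $(w,y)$ be admissible, and let $\Phi_w(\tau,\xi)=\sum_ly_lb_l$ with $(\tau,\xi)\in R\times U$. Then the following hold.

(i) $u\cdot\xi\ge0$.

(ii) If all activities are deep at $w$, then $\xi=0$, $\tau\in\{0,\dots,m\}$, and $y_l=Y_l(w)$ for $l\le\tau$.

(iii) If all activities other than $j$ are deep at $w$ and $j-\frac32\le\tau\le j+\frac12$, then $\xi=0$ and $j-1\le\tau\le j$.

**Proof**

Comparing coordinate sums gives $0\le\tau\le m$. Take $k\in\{1,\dots,m\}$ with $k-1\le\tau\le k$. Then $\xi=\sum_l\delta_lb_l$, where
$$\delta_l=y_l-Y_l\le0\ \ (l<k),\qquad\delta_k=y_k-(\tau-k+1)Y_k,\qquad\delta_l=y_l\ge0\ \ (l>k).$$
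Since $\sum_l\delta_l=e\cdot\xi=0$, we have
$$u\cdot\xi=\sum_l(t_l-t_k)\delta_l\ge\gamma\sum_{l\ne k}|\delta_l|.$$
This proves (i). It also gives $|\delta_l|<\mu/2$ for all $l$, including $l=k$. Therefore $\delta_l=0$ for every deep $l\ne k$.

In case (ii) all $\delta_l$ vanish, and $y_k\in\{0,Y_k\}$ gives the claim.

In case (iii), if $j-1\le\tau\le j$, we take $k=j$ and find $\xi=0$. If $j<\tau\le j+\frac12$, then $k=j+1$ and $\delta_k=-\delta_j\in[0,\mu/2)$. But $y_k\in\{0,Y_k\}$ makes $\delta_k$ negative or at least $\mu/2$. If $j-\frac32\le\tau<j-1$, then $k=j-1$ and $\delta_k=-\delta_j\in(-\mu/2,0]$. But now $y_k\in\{0,Y_k\}$ makes $\delta_k$ positive or at most $-\mu/2$. So these two cases cannot occur. □

**Lemma 4.3**

Let $n\ge3$ and let the separation assumption hold. There is an excess demand function $d$, with $d_i(p)>0$ whenever $p_i=0$, for which exactly one admissible pair satisfies $s(w)=\sum_jy_jb_j$. This pair has the form $(w^*,Y(w^*))$, and all activities are deep at $w^*$.

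**Proof**

*Step 1. A reference demand.* Choose a multiple $w^*$ of $e$ so large that $w^*>w^j$ coordinatewise and $w^*\cdot b_j>c_j+\eta$ for all $j$. With $p^*=(1,w^*)$ and $\kappa>0$, let
$$d^0(p)=\kappa\Big(\frac{|p|^2}{p\cdot p^*}\,p^*-p\Big).$$
This is an excess demand function, and $d^0_i(p)>0$ if $p_i=0$. Let $s^0$ be its factor supply. By Walras' law and the Cauchy–Schwarz inequality,
$$(w-w^*)\cdot s^0(w)=p^*\cdot d^0(p)>0\qquad\text{for }w\ne w^*. \tag{4.2}$$
Take $\kappa$ so small that all values of $s^0$ lie in the convex neighbourhood of zero
$$V=\{s\in R^n\mid e\cdot s<\mu,\ |s-(e\cdot s)b_1|<\rho\}.$$

Then $s^0(w)$ is safe at every $w\ne w^*$. Indeed, in an admissible representation every $y_j$ would be less than $\mu$, so no activity in use would be deep. Each activity in use would satisfy $(w-w^*)\cdot b_j<0$, contrary to (4.2).

*Step 2. The region to be modified.* Take a compact box in $R^n_{++}$ with $w^*,w^1,\dots,w^m$ in its interior. Let $D$ be the polytope of its points at which all activities are deep. Then $w^*$ is interior to $D$.

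Let $\Lambda_j$ be the part of the segment $[w^*,w^j]$ on which $|w\cdot b_j-c_j|\le\eta$, and put
$$T_j=\{w'+r\zeta\mid w'\in\Lambda_j,\ \zeta\perp b_j,\ |\zeta|\le1\}.$$
For small $r>0$ the cylinder $T_j$ lies inside the box, and on it $w<w^*$ and $w\cdot b_l>c_l+\eta$ for $l\ne j$. So the cylinders are disjoint. One end of $T_j$ is the disc $T_j\cap D\subset\partial D$, and the other lies in the boundary of $G$.

We put $s=s^0$ on the part of $G$ outside the interior of $D$ and outside the cylinders.

*Step 3. The cylinders.* Let $o=(-1,-\rho u/2)\in R\times U$. The vector $a=\Phi_w(o)=-b_1-\rho u/2$ does not depend on $w$, lies in $V$, and is strictly negative.

On the part of $T_j$ with $\frac12\le|\zeta|\le1$ put
$$s(w)=(2|\zeta|-1)s^0(w)+(2-2|\zeta|)a.$$
By (4.2) and $w<w^*$, the vector $s^0(w)$ has a negative coordinate. The same is then true of $s(w)$, which is therefore safe.

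Write $q_k=(k,0)\in R\times U$ for $k=0,\dots,m$. Let $\Sigma_j$ be the boundary, in $R\times U$, of
$$[j-\tfrac32,\,j+\tfrac12]\times\{\xi\in U\mid|\xi|\le\rho/2\}.$$
This $(n-1)$-sphere encloses $q_{j-1}$ and $q_j$ and no other $q_k$. Join it to $o$ by a segment of the line $\xi=-\rho u/2$. Let $f_j$ map the disc $|\zeta|\le\frac12$ continuously into the union of the sphere and the segment, sending the boundary of the disc to $o$. Its degree $\nu_j$ on $\Sigma_j$ can be any integer and will be chosen below.

On the part of $T_j$ with $|\zeta|\le\frac12$ put $s(w)=\Phi_w(f_j(\zeta))$. This vector is safe by lemma 4.2(i) and (iii).

*Step 4. The polytope.* For $w\in D$ the map $\Phi_w$ is injective, and its inverse is jointly continuous in $w$ and $s$, because $e\cdot s$ determines $\tau$. Its image contains $V$. On $V$ the inverse has $\xi=s-(e\cdot s)b_1$, while $\tau$ is less than $1$ and has the sign of $e\cdot s$.

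Since $s$ is safe on $\partial D$, the formula $h(w)=\Phi_w^{-1}(s(w))$ defines a continuous map
$$h:\partial D\to X=(R\times U)\setminus\{q_0,\dots,q_m\}.$$

We compute its winding numbers. Suppose first that every $f_j$ is constant. Then $s$ maps $\partial D$ into $V$, and it is linearly homotopic without zeros to $s^0$. By (4.2), $s^0$ is homotopic without zeros to $w-w^*$. So $h$ has winding number $\iota=\pm1$ about $q_0$, and zero about the other $q_k$.

With the discs oriented as parts of $\partial D$, inserting $f_j$ adds $\nu_j$ to the winding numbers about $q_{j-1}$ and $q_j$. We take $\nu_j=(-1)^j\iota$. The winding numbers about $q_0,\dots,q_{m-1}$ then vanish, and the one about $q_m$ is $\pm1$.

The space $X$ is homotopy equivalent to a wedge of $(n-1)$-spheres. As $n\ge3$, it is simply connected, and $\pi_{n-1}(X)\cong H_{n-1}(X)$ by the Hurewicz theorem (Hatcher (2002), theorem 4.32). So two maps $\partial D\to X$ with the same winding numbers are homotopic. Hence $h$ is homotopic in $X$ to $w\mapsto q_m+A(w-w^*)$, where $A$ is a linear isomorphism of small norm and suitable orientation.

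Extend $h$ by $q_m+2A(w-w^*)$ on $w^*+\frac12(D-w^*)$, and by the homotopy on the remaining shell. Then $h(w^*)=q_m$, and $h(w)\in X$ elsewhere in $D$. Put $s(w)=\Phi_w(h(w))$ on $D$. By lemma 4.2(ii), $s(w)$ is safe for $w\ne w^*$, and the only admissible representation of $s(w^*)$ has $y=Y(w^*)$.

*Step 5. The demand function.* The function $s-s^0$ is continuous on $G$ and vanishes outside a compact set. By Tietze's theorem and a cut-off, it extends to a continuous function $\Delta$ with compact support in $R^n_{++}$. Put $d=d^0+(w\cdot\Delta(w),-\Delta(w))$ at strictly positive prices, and $d=d^0$ elsewhere. This function is continuous, satisfies Walras' law, and has factor supply $s$ on $G$. □

**Theorem 4.4**

Let $n\ge3$ and $m\ge2$. Let the activities $(b_j,g_j)$ satisfy the separation assumption, with every $g_j$ strictly increasing and unbounded. Then there is an excess demand function for which the economy has exactly one solution. In it all prices are positive and all $m$ activities are used.

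**Proof**

Apply lemma 4.3 with $Y_j(w)=g_j^{-1}(\max\{w\cdot b_j,c_j\})$ and $\mu=\min_jg_j^{-1}(c_j+\eta)$. A solution exists by lemma 2.2. Every solution has strictly positive prices and so satisfies (2.1). Its pair $(w,y)$ is therefore admissible, and equals $(w^*,Y(w^*))$. □

By (4.1), the theorem applies for instance to $g_j(y_j)=3-|b_j|^2+y_j$ with any distinct $b_1,\dots,b_m$.

To run Hofkes's algorithm on such an economy, take $C$ as in lemma 2.2. Alter each $g_j$ continuously beyond $C$, so that $g_j\le-1$ beyond $C+1$. Her convergence assumption then holds with $y_j^{max}=C+1$. The solution set is unchanged, because levels above $C$ are infeasible.

**Corollary 4.5**

Take an economy from theorem 4.4, altered as above, and let $\chi>0$. In every VK-triangulation of sufficiently small mesh, each complete simplex in $S^n\times[0,C+1+\chi]^m$ has dimension $n+m$.

**Proof**

By theorem 4.6 of Hofkes (1988), for any $\epsilon>0$ and all small enough meshes, such a simplex contains a point at which every component of $v$ is below $2\epsilon$. By compactness, for small $\epsilon$ this point is close to the unique solution, so all its coordinates are positive. By her definition 4.2, a complete simplex with index set $T$ has dimension $|T|-1$, and the coordinates outside $T$ vanish on it. Hence $|T|=n+m+1$. □

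## 5. Approximate solutions

We finally ask how many activities can be saved by accepting an error. We measure it as in theorem 4.6 of Hofkes (1988), which yields a $2\epsilon$-solution in the following sense.

**Definition 5.1**

A point $(p,y)$ is an *$\epsilon$-solution* if every component of $v(p,y)$ is at most $\epsilon$, and is at least $-\epsilon$ whenever the corresponding coordinate of $(p,y)$ is positive. Let $k_n(\epsilon)$ be the least $k$ such that every economy with $n$ factors has an $\epsilon$-solution using at most $k$ activities.

This definition places no bound on $m$ or on the size of $d$. The lower bound below makes use of large demands.

**Theorem 5.2**

For each $n\ge3$ there is a constant $C_n$ such that, for $0<\epsilon<1/(65n)$,
$$\frac{(65n\epsilon)^{-(n-1)/2}}{(n-1)!}\le k_n(\epsilon)\le C_n\,\epsilon^{-(n-1)/2}.$$
The upper bound holds even if we require that $z\le0$ and that every activity in use breaks even exactly.

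**Proof**

*Upper bound.* Let $c=\max_jc_j$ and $a_j=(c_j/c,\,b_j)$. The convex hull $H$ of the $a_j$ has dimension at most $n$ and diameter at most $2$. By Bronshtein and Ivanov (1975), such a set is within Hausdorff distance $\epsilon/3$ of a polytope with $O(\epsilon^{-(n-1)/2})$ vertices, the constant depending only on $n$.

Move each vertex to its nearest point in $H$, and write that point as a convex combination of at most $n+1$ of the $a_j$. Let $I$ consist of the indices which occur, together with one index for which $c_j=c$. Then $|I|\le C_n\epsilon^{-(n-1)/2}$, and every $a_j$ is within $2\epsilon/3$ of the convex hull of $\{a_l\mid l\in I\}$.

Take $(p,y)$ from lemma 2.2. By Walras' law, it satisfies all conditions for an exact solution except possibly $x_j\le0$ for $j\notin I$. Put $\pi=(p_0c,-\bar p)$. For $l\in I$ we have $\pi\cdot a_l\le x_l\le0$. In particular $p_0c\le1$, so $|\pi|\le\sqrt2$. For $j\notin I$ it follows that
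$$x_j=\pi\cdot a_j\le2\sqrt2\,\epsilon/3<\epsilon.$$

*Lower bound.* Let $N\ge1$ be the largest integer with $65nN^2\epsilon<1$. Let the $b_j$ be all vectors $e/(2n)+\nu/(2N)$, where $\nu$ is a nonnegative integer vector with sum $N$. Their number is
$$m=\binom{N+n-1}{n-1}\ge\frac{(N+1)^{n-1}}{(n-1)!}\ge\frac{(65n\epsilon)^{-(n-1)/2}}{(n-1)!}.$$

Put $c_j=3-|b_j|^2$. Distinct $b_j$ have squared distance at least $1/(2N^2)$. So (4.1) with $\sigma=1/(4N^2)$ gives the separation assumption with $\eta=1/(5N^2)$. Note that $\eta>13n\epsilon$.

Let $d$ be given by lemma 4.3 for the constant functions $Y_j=1$. For $L>0$ consider the economy with excess demand $Ld$ and productivities
$$g_j(y_j)=c_j+\max\{y_j-L,\,0\}.$$
We claim that for large $L$ every $\epsilon$-solution uses all $m$ activities.

Otherwise there are $\epsilon$-solutions $(p^L,y^L)$, along a sequence $L\to\infty$, each with an unused activity. The factor inequalities bound $y^L/L$. We may therefore assume that $p^L\to p$ and $y^L/L\to y$, where $y$ has a zero coordinate.

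Suppose that $p_0=0$. Then $d_0(p)>0$, so for large $L$ the inequality $z_0\le\epsilon$ forces some activity $j$ to be used. For this activity
$$p_0^Lg_j(y_j^L)\ge\frac{1-p_0^L}{2n}-\epsilon,$$
and the right-hand side has a positive limit. Hence $p_0^L>0$, $g_j(y_j^L)\to\infty$ and $y_j^L\ge L$. This gives $z_0\to-\infty$, contrary to $z_0\ge-\epsilon$. So $p_0>0$.

For $i\ge1$ we have $d_i(p)+\sum_jy_jb_{ij}\le0$, so $p_i>0$. The inequalities $z_i\ge-\epsilon$ then apply for large $L$, and we obtain $s(w)=\sum_jy_jb_j$. Since $p_0>0$ and $x_j\le\epsilon$, the numbers $g_j(y_j^L)$ are bounded. Hence $y_j\le1$ for all $j$.

It remains to check that $(w,y)$ is admissible. For every $j$ we have $p_0(c_j-w\cdot b_j)\le\epsilon$, and there are two cases.

- If $p_0(c_j-w\cdot b_j)\ge-\epsilon$, then $3p_0\ge(1-p_0)/(2n)-\epsilon$, which gives $p_0\ge1/(13n)$. Hence $|c_j-w\cdot b_j|\le13n\epsilon<\eta$.
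- If $p_0(c_j-w\cdot b_j)<-\epsilon$, then $w\cdot b_j>c_j$. Also $y_j\in\{0,1\}$, since otherwise for large $L$ activity $j$ would be used with productivity $c_j$ and $x_j<-\epsilon$.

So $(w,y)$ is admissible. By lemma 4.3 every $y_j$ equals one, which is a contradiction. □

For the economies of definition 2.1 the number of activities needed is thus at most $n$ when $n\le2$, whatever the accuracy, and of order $\epsilon^{-(n-1)/2}$ in the worst case when $n\ge3$. We do not know whether theorem 3.2 extends to factor proportions which vary with scale, or whether the demand in theorem 4.4 can be that of a single consumer.

## References

- Bochnak, J., M. Coste and M.-F. Roy (1998), *Real Algebraic Geometry*, Springer, Berlin.
- Bonnisseau, J.-M. and B. Cornet (1988), Existence of Equilibria when Firms Follow Bounded Losses Pricing Rules, *Journal of Mathematical Economics*, 17, pp. 119–147.
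- Bronshtein, E.M. and L.D. Ivanov (1975), The Approximation of Convex Sets by Polyhedra, *Siberian Mathematical Journal*, 16, pp. 852–853.
- Debreu, G. (1974), Excess Demand Functions, *Journal of Mathematical Economics*, 1, pp. 15–21.
- Dirven, C.A.J.M. and A.J.J. Talman (1987), *A Simplicial Algorithm for Finding Equilibria in Economies with Linear Production*, Research Memorandum 271, Tilburg University, Tilburg.
- Dudley, R.M. (1974), Metric Entropy of Some Classes of Sets with Differentiable Boundaries, *Journal of Approximation Theory*, 10, pp. 227–236.
- Garg, J. and R. Kannan (2015), Markets with Production: A Polynomial Time Algorithm and a Reduction to Pure Exchange, *Proceedings of the 16th ACM Conference on Economics and Computation*.
- Hatcher, A. (2002), *Algebraic Topology*, Cambridge University Press, Cambridge.
- Hofkes, M.W. (1988), *A Simplicial Algorithm to Solve the Nonlinear Complementarity Problem on $S^n\times R^m_+$*, Research Memorandum 1988-49, Vrije Universiteit, Amsterdam.
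- Jiang, B. (1984), Fixed Points and Braids, *Inventiones Mathematicae*, 75, pp. 69–74.
- Kamiya, K. (1991), Computation of Equilibria in an Economy with Increasing Returns to Scale Technologies, *Mathematical Programming*, 49, pp. 253–261.
- Kuratowski, K. (1968), *Topology*, Volume II, Academic Press, New York.
- Mas-Colell, A. (1977), On the Equilibrium Price Set of an Exchange Economy, *Journal of Mathematical Economics*, 4, pp. 117–126.
- Papadimitriou, C.H. and C.A. Wilkens (2011), Economies with Non-Convex Production and Complexity Equilibria, *Proceedings of the 12th ACM Conference on Electronic Commerce*.
- Starr, R.M. (1969), Quasi-Equilibria in Markets with Non-Convex Preferences, *Econometrica*, 37, pp. 25–38.
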